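# The possible laws of the excess risk of constant step-size SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth and strongly convex objective, constant step-size stochastic gradient descent (SGD) keeps a random excess risk at stationarity. We ask which laws this variable can have, and give an exact answer for small step-sizes. Let $\gamma$ be the step-size and $\sigma^2$ a bound on the total noise variance. In units of $\gamma\sigma^2/2$, the limit laws are precisely those satisfying $\mathbb E[Y-u\mid Y>u]\le 1$ at every level $u\ge0$. Each of them occurs with Gaussian noise whose variance in any one direction is a vanishing fraction of $\sigma^2$. For quadratic objectives under such noise, the same holds with $1/2$ in place of $1$. We also show, non-asymptotically, that the worst $(1-\delta)$-quantile has order $\gamma\sigma^2\log(e\min(\kappa,1/\delta))+\gamma K^2\log(1/\delta)$, where $\kappa$ is the condition number and $K$ is the dimension-free concentration constant of the noise. Thus the excess risk inherits the tails of the noise, but not its dimension-free concentration.

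## 1 Introduction

Let $\mathcal L$ be a smooth and strongly convex function on $\mathbb R^d$ with minimizer $\theta^\star$. Given unbiased gradient samples $G(\theta,\zeta)$, constant step-size SGD minimizes $\mathcal L$ through the Markov chain
$$\theta_{t+1}=\theta_t-\gamma G(\theta_t,\zeta_t).\tag{1}$$
Our object of study is the *stationary excess risk*
$$V=\mathcal L(\theta)-\mathcal L(\theta^\star),\qquad\theta\sim\pi_\gamma,$$
where $\pi_\gamma$ is invariant for (1). Its law is the histogram of the objective values along a long run.

Merad and Gaïffas [13] showed that $\|\theta-\theta^\star\|$ inherits sub-Gaussian or sub-exponential tails from the gradient noise, however the law of that noise depends on $\theta$. They also sought *dimension-free* bounds, in which $\log(1/\delta)$ multiplies a directional constant $K^2$ instead of the total variance $\sigma^2$. Through smoothness, such bounds on the distance give
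$$V\lesssim\kappa\gamma\big(\sigma^2+K^2\log(1/\delta)\big)\quad\text{with probability }1-\delta.\tag{2}$$
Yet $\mathbb EV\le\gamma\sigma^2$ for every condition number $\kappa$. For the Gibbs measures of isotropic Langevin diffusions, (2) also holds without the factor $\kappa$ [3, 8]. This suggests the question we address:

> *If the noise is only known to be unbiased and concentrated, what can the law of the stationary excess risk be?*

### 1.1 Main contributions

- We characterize all small step-size limits of the law of $2V/(\gamma\sigma^2)$. They are the laws whose mean residual life is at most $1$ (Theorem 1). For quadratic objectives with $K/\sigma\to0$, the bound becomes $1/2$ and is again exact.
- We deduce that the worst limiting $(1-\delta)$-quantile of $V$ is exactly $\frac{\gamma\sigma^2}{2}\log(e/\delta)$ (Corollary 1).
- We determine the worst quantile up to universal factors for all values of $\kappa$, $K/\sigma$ and $\delta$ (Theorem 2). The factor $\kappa$ in (2) disappears from the second term. In the first term it becomes $\log(e\min(\kappa,1/\delta))$, and this cannot be improved.

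### 1.2 Related works

**Invariant distribution.** The Markov chain view of (1) is developed in [15, 7, 13]. For a fixed problem, Gaussian limits and their rates as $\gamma\to0$ are studied in [15, 4, 16], and non-Gaussian limits at flat minima in [18]. Our limits allow the dimension, the objective and the noise to vary with $\gamma$. Altschuler and Talwar [1] bound the tails of the distance to the minimizer for the Langevin algorithm. We know of no earlier description of the attainable laws of $V$.

**Last iterate bounds.** Harvey et al. [9] showed that errors accumulated over many time scales make a logarithm necessary for the last iterate on non-smooth problems. Our quantitative lower bound is a stationary relative of that effect. If the norm of the noise is $\overline K$-sub-Gaussian, the high-probability noise term is of order $\gamma\overline K^2\log T\log(1/\delta)$ in Liu and Zhou [12], and $\gamma\overline K^2(\log T+\log(1/\delta))$ in Li, Chen and Wang [11]. Note that $\overline K^2$ is at least the total variance. Sharp finite-horizon bounds in expectation appear in [2, 5]. The proof of our Proposition 2 adapts the moving comparison point of Zamani and Glineur [17], also used in [12].

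**Queues and potentials.** Applying stationarity to a squared distance is Kingman's method for the mean waiting time of a queue [10]. Distances to sublevel intervals are used for scalar SGD in [2]. The mean residual life condition is familiar from the Garsia–Neveu lemma on increasing processes with bounded potential [6, Chapter VI], which guided our construction.

### 1.3 Paper organization

Section 2 fixes the assumptions, and Section 3 gives an inequality for the level sets of the objective. Section 4 characterizes the limit laws, and Section 5 gives the sharp confidence bounds. Sections 6 and 7 contain applications and a discussion. The proofs are in the appendices.

## 2 Setting and notations

We write $f=\mathcal L-\mathcal L(\theta^\star)$. The notation $a\asymp b$ means that $a/b$ lies between two positive universal constants. The first two assumptions hold throughout.

**Assumption 1.** The function $\mathcal L$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\gamma L\le1/2$. We set $\kappa=L/\mu$.

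**Assumption 2.** The samples $\zeta_t$ are i.i.d., $G$ is measurable, and the noise $\varepsilon(\theta)=G(\theta,\zeta)-\nabla\mathcal L(\theta)$ satisfies $\mathbb E\varepsilon(\theta)=0$ and $\mathbb E\|\varepsilon(\theta)\|^2\le\sigma^2$ for all $\theta$.

Higher moments are denoted by $\sigma_p=\sup_\theta(\mathbb E\|\varepsilon(\theta)\|^p)^{1/p}$. Some statements also use the dimension-free condition of [13].

**Assumption 3.** There is $K\in(0,\sigma]$ such that, for all $\theta$, all $1$-Lipschitz $h$ and all $\lambda\in\mathbb R$,
$$\mathbb E\exp\big(\lambda[h(\varepsilon(\theta))-\mathbb Eh(\varepsilon(\theta))]\big)\le\exp(\lambda^2K^2).$$

By Gaussian concentration, this holds for Gaussian noise with covariance at most $2K^2I$.

An *instance* consists of a dimension, an objective, a step-size and a noise, together with valid constants and an invariant distribution $\pi_\gamma$. Our upper bounds hold for every invariant distribution. In all our constructions the noise is a non-degenerate Gaussian and $\pi_\gamma$ is unique.

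## 3 Invariant Distribution Properties

Let $\theta\sim\pi_\gamma$, let $\varepsilon$ be the noise drawn at $\theta$, and let $\theta'$ be the next iterate. Set
$$V=f(\theta),\qquad V'=f(\theta'),\qquad\xi=\frac{\gamma\|\varepsilon\|^2}{2(1-\gamma L)}\le\gamma\|\varepsilon\|^2.$$

**Lemma 1.** *For every $u\ge0$,*
$$\mathbb E(V-u)_+\le\mathbb E\big[\xi\,\mathbf 1\{V\vee V'>u\}\big].$$

Lemma 1 is proved in Section B.1. At $u=0$ it gives the usual bound on $\mathbb EV$. At higher levels, it says that the excess over $u$ is paid for only by the noise of steps that start or end above $u$. Integrating over $u$ gives an inheritance property.

**Proposition 1.** *For every integer $p\ge1$,*
$$\|V\|_{L_p}\le5\gamma\max_{s\in\{1,\dots,p\}}\frac ps\,\sigma_{2s}^2.$$

The proof is in Section B.2. Suppose, for example, that $\sigma_p\le\overline Kp^\beta$ for all $p$, with $\beta\ge1/2$. Then $\|\sqrt V\|_{L_p}\le\sqrt{5\gamma}\,\overline Kp^\beta$ for all even $p$, with no dependence on $\mu$, $L$ or $d$. Since $V\ge\frac\mu2\|\theta-\theta^\star\|^2$, the cases $\beta=1/2$ and $\beta=1$ strengthen the stationary bounds of [13, Proposition 2], up to numerical constants.

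## 4 Characterization of the Limit Laws

For $c>0$, let $\mathcal M_c$ be the set of laws of non-negative variables $Y$ such that
$$\mathbb E(Y-u)_+\le c\,\mathbb P(Y>u)\qquad\text{for all }u\ge0.$$
These are the laws with *mean residual life* at most $c$.

Call a sequence of instances *small-step* if $\gamma L\to0$ and $\sigma_3/\sigma$ stays bounded. The second condition is automatic under Assumption 3. A *limit law* is a weak limit of the law of $2V/(\gamma\sigma^2)$ along such a sequence. These laws are always tight, by Lemma 1.

**Theorem 1.**

*(a) The set of limit laws is exactly $\mathcal M_1$. Every element of $\mathcal M_1$ is obtained with Gaussian noise and $K/\sigma\to0$.*

*(b) The set of limit laws for quadratic objectives, under Assumption 3 with $K/\sigma\to0$, is exactly $\mathcal M_{1/2}$.*

Necessity is proved in Section B.3 and sufficiency in Section B.4.

The class $\mathcal M_1$ contains the point mass at $1$, the standard exponential law, the uniform law on $[0,2]$ and every law on $\{0,1\}$. Hence the excess risk need not concentrate at all, even when the noise has effective dimension $\sigma^2/K^2\to\infty$. On the other hand, the condition says more than a tail bound. It forbids any gap longer than $1$ in the support. For instance, no limit law has support $\{0,2\}$, however small the mass at $2$.

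The construction splits the coordinates into blocks with widely separated relaxation times. A few further coordinates, which carry almost no risk, serve as clocks. They decide the share $s_j$ of the noise variance given to block $j$. Each block sees the slower clocks as frozen and averages over the faster ones. The normalized risk then converges to
$$\sum_j\mathbb E[s_j\mid\text{the first }j\text{ clocks}],\qquad\text{where }\sum_js_j\le1,$$
and the laws of such sums are dense in $\mathcal M_1$.

**Corollary 1.** *Let $\delta\in(0,1)$. Every small-step sequence satisfies*
$$\limsup\,\mathbb P\Big(V\ge\frac{\gamma\sigma^2}{2}\log\frac e\delta\Big)\le\delta.$$
*This becomes false if $\log(e/\delta)$ is replaced by a smaller number, even for Gaussian noise with $K/\sigma\to0$. In the setting of Theorem 1(b), both statements hold with $\gamma\sigma^2/4$ in place of $\gamma\sigma^2/2$.*

The proof is in Section B.5.

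## 5 Confidence bounds

The examples behind Theorem 1 have diverging condition numbers. We now determine how much a finite $\kappa$ helps.

### 5.1 Final iterate

**Proposition 2.** *Grant Assumption 3, and let $\theta_0$ be deterministic and $T\ge2/(\gamma\mu)$. With probability at least $1-\delta$,*
$$f(\theta_T)\le4\mu e^{-\gamma\mu T/2}\|\theta_0-\theta^\star\|^2+\gamma\sigma^2(72+20\log\kappa)+64\gamma K^2\log(1/\delta).$$
*The same bound holds for $V$ without the first term.*

Proposition 2 is proved in Section B.6. Its noise terms do not grow with the horizon, and the confidence level multiplies only $K^2$.

### 5.2 The worst quantile

Fix $0<\mu\le L\le1/(2\gamma)$ and $0<K\le\sigma$. Let $Q(\delta)$ be the least $q$ such that $\mathbb P(V>q)\le\delta$ for all instances, in any dimension, that satisfy Assumptions 1–3 with these constants.

**Theorem 2.** *For $0<\delta\le1/2$,*
$$Q(\delta)\asymp\gamma\sigma^2\log\big(e(\kappa\wedge\delta^{-1})\big)+\gamma K^2\log(1/\delta).$$
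*The lower bound already holds for quadratic objectives with Gaussian noise.*

The proof is in Section B.7. In the worst case, a small $K$ is therefore of no help until $\delta$ falls below $1/\kappa$.

Theorem 2 calls for a correction to [13, Proposition 3(a)]. That statement asserts that $\pi_\gamma$ has Lipschitz concentration with constant $K\sqrt{\gamma/\mu}$, with no regularity of the noise in $\theta$. Since $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, it would bound the quantile by $O(\gamma\sigma^2+\kappa\gamma K^2\log(1/\delta))$. The third example of Section B.7 satisfies its hypotheses and violates this bound when $\kappa=1/\delta$ is large and $K\to0$. The proof in [13] applies the noise assumption conditionally on the current iterate to an increment centered by its unconditional mean. The upper tail of $\|\theta_t-\theta^\star\|$ is nevertheless dimension-free, as (12) below shows.

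## 6 Applications

### 6.1 Regularized logistic regression

Take the loss $\log(1+e^{-yX^\top\theta})+\frac\mu2\|\theta\|^2$ with $y\in\{-1,1\}$. Then $\|\varepsilon(\theta)\|\le\|X\|+\mathbb E\|X\|$. If $(\mathbb E\|X\|^p)^{1/p}\le R\sqrt p$ for all $p\ge1$, Proposition 1 gives $\|V\|_{L_p}\le40\gamma R^2p$ for all integers $p\geq 1$. This remains valid for arbitrarily weak regularization, whereas bounds obtained through the distance diverge like $1/\mu$.

### 6.2 The Langevin algorithm

For noise $\mathcal N(0,2\gamma^{-1}I_d)$ we have $\gamma\sigma^2=2d$ and $\gamma K^2=1$. By Proposition 2, the stationary potential exceeds its minimum by at most $d(144+40\log\kappa)+64\log(1/\delta)$ with probability $1-\delta$, for every $\gamma\le1/(2L)$. The distance bound of [1] gives $O(\kappa(d+\log(1/\delta)))$.

## 7 Conclusion and Discussion

For small step-sizes, a bound on the mean residual life is the only constraint on the law of the stationary excess risk. Dimension-free concentration of the noise adds no constraint until the confidence level is comparable to the inverse condition number.

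Our constructions use high dimension and a noise covariance that changes abruptly with $\theta$. The inheritance assumptions of [13] allow this, but its additional Wasserstein regularity assumption does not. We do not know the set of limit laws under that assumption, or even for noise that does not depend on $\theta$.

## References

1. J. Altschuler, K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.
2. G. Beretta, T. Cesari, R. Colomboni, A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.
3. S. Bobkov, M. Madiman. Concentration of the information in data with log-concave distributions. *Ann. Probab.*, 2011.
4. Z. Chen, S. Mou, S. T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. arXiv:2111.06328.
5. L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
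6. C. Dellacherie, P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.
7. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
8. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
9. N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
10. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
11. R. Li, K. Chen, T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537.
12. Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024; arXiv:2312.08531.
13. I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497.
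14. S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
15. G. Pflug. Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.*, 1986.
16. Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
17. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.
18. J. Zhang, C. Mao, D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.

## A Preliminary lemmas

The first lemma collects standard deterministic inequalities.

**Lemma 2.** *Let $\theta'=\theta-\gamma(\nabla f(\theta)+\varepsilon)$, with $\xi$ as in Section 3. For all $z$,*
$$f(\theta')+\frac{\|\theta'-z\|^2}{2\gamma}\le f(z)+(1-\gamma\mu)\frac{\|\theta-z\|^2}{2\gamma}-\langle\varepsilon,\theta-z\rangle+\xi.\tag{3}$$
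*Moreover, $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and*
$$f(\theta')\le f(\theta)+\xi,\qquad\sqrt{f(\theta')}\le\sqrt{f(\theta)}+\gamma\sqrt{L/2}\,\|\varepsilon\|.\tag{4}$$

*Proof.* With $G=\nabla f(\theta)+\varepsilon$, add the relations
$$\begin{aligned}
\tfrac1{2\gamma}\|\theta'-z\|^2&=\tfrac1{2\gamma}\|\theta-z\|^2-\langle G,\theta-z\rangle+\tfrac\gamma2\|G\|^2,\\
f(\theta')&\le f(\theta)-\gamma\langle G-\varepsilon,G\rangle+\tfrac{\gamma^2L}2\|G\|^2,\\
f(\theta)&\le f(z)+\langle G-\varepsilon,\theta-z\rangle-\tfrac\mu2\|\theta-z\|^2.
\end{aligned}$$
The terms containing $G$ sum to $\gamma\langle\varepsilon,G\rangle-\frac\gamma2(1-\gamma L)\|G\|^2\le\xi$. This proves (3), and $z=\theta$ gives the first part of (4). The Lipschitz bound follows from $\|\nabla f\|^2\le2Lf$. It gives the second part of (4), because an exact gradient step does not increase $f$. ∎

Taking $z=\theta^\star$ in (3) gives the drift inequality
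$$\mathbb E\big[\|\theta'-\theta^\star\|^2\mid\theta\big]\le(1-\gamma\mu)\|\theta-\theta^\star\|^2+2\gamma^2\sigma^2.$$
Iterate it and apply invariance to $\|\theta-\theta^\star\|^2\wedge R$. Letting the time and then $R$ tend to infinity shows that every invariant distribution has a finite second moment.

In our constructions, the noise is Gaussian with covariance between two positive multiples of the identity. The transition density is then bounded below on products of compact sets. This minorization and the drift inequality give a unique invariant distribution [14, Theorem 15.0.1].

We will also rescale. Replacing $\theta$ by $(\theta-\theta^\star)/(\gamma\sigma)$ and $f$ by $f/(\gamma\sigma^2)$ gives an instance with $\gamma=\sigma=1$ and $\theta^\star=0$. Its other constants are $\gamma\mu$, $\gamma L$ and $K/\sigma$. We call it *normalized*.

**Lemma 3.** *Under Assumption 3, for $v\in\mathbb R^d$, $0\le b\le1/(32K^2)$ and $\varepsilon=\varepsilon(\theta)$,*
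$$\mathbb E\exp\big(\langle v,\varepsilon\rangle+b\|\varepsilon\|^2\big)\le\exp\big(2K^2\|v\|^2+10b\sigma^2\big).$$
*In particular, $\sigma_{2s}^2\le32s\sigma^2$ for all integers $s\ge1$.*

*Proof.* Let $X=\|\varepsilon\|-\mathbb E\|\varepsilon\|$, and let $g$ be an independent standard Gaussian. Then
$$\mathbb Ee^{4bX^2}=\mathbb Ee^{\sqrt{8b}\,gX}\le\mathbb Ee^{8bK^2g^2}=(1-16bK^2)^{-1/2}\le e^{16bK^2}.$$
Since $\|\varepsilon\|^2\le2\sigma^2+2X^2$ and $K\le\sigma$, we get $\mathbb Ee^{2b\|\varepsilon\|^2}\le e^{20b\sigma^2}$. Also $\mathbb Ee^{2\langle v,\varepsilon\rangle}\le e^{4K^2\|v\|^2}$. The Cauchy–Schwarz inequality gives the first claim.

For $v=0$ and $b=1/(32\sigma^2)$, the bound is less than $2$. Since $e^x\ge1+x^s/s!$ for $x\ge0$, it follows that $\mathbb E\|\varepsilon\|^{2s}\le s!\,(32\sigma^2)^s$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $\phi(\theta)=\operatorname{dist}(\theta,\{f\le u\})^2/(2\gamma)$, and let $z$ be the projection of $\theta$ on the convex set $\{f\le u\}$. We claim that
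$$(V'-u)_++\phi(\theta')\le\phi(\theta)-\langle\varepsilon,\theta-z\rangle+\xi\,\mathbf 1\{V\vee V'>u\}.$$

- If $V'>u$, this follows from (3), since $f(z)\le u$ and $\phi(\theta')\le\|\theta'-z\|^2/(2\gamma)$.
- If $V'\le u<V$, the left side is zero and the right side is at least $\|\theta-z-\gamma\varepsilon\|^2/(2\gamma)$.
- If $V\vee V'\le u$, both sides are zero.

Now take expectations. The inner product is centered, and $\mathbb E\phi(\theta')=\mathbb E\phi(\theta)<\infty$. Finally, $V'$ has the law of $V$. ∎

### B.2 Proof of Proposition 1

Let $A=\gamma\max_s(p/s)\sigma_{2s}^2$, which we may assume finite. The case $p=1$ is Lemma 1 at $u=0$. For $p\ge2$, integrate Lemma 1 against $p(p-1)u^{p-2}du$ and use $V'\le V+\xi$:
$$\mathbb EV^p\le p\,\mathbb E[\xi(V+\xi)^{p-1}]=\sum_{s=1}^ps\binom ps\mathbb E[\xi^sV^{p-s}].$$
We have $\mathbb E[\xi^s\mid\theta]\le(sA/p)^s$. Only lower moments of $V$ appear on the right, so $x=\|V\|_{L_p}$ is finite by induction. Since $\binom ps(s/p)^s\le s^s/s!\le e^{s-1}$,
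$$x^p\le\sum_{s=1}^pse^{s-1}A^sx^{p-s}.$$
If $x>5A$, this gives $1\le\sum_{s\ge1}se^{s-1}5^{-s}=5/(5-e)^2<1$, a contradiction. ∎

### B.3 Proof of Theorem 1: necessity

We work with normalized instances, so that $L\to0$. Let $\psi$ be a smooth convex function on $[0,\infty)$ that vanishes near $0$ and is affine near infinity. It suffices to prove
$$\mathbb E\psi(V)\le c\,\mathbb E\psi'(V)+o(1),\tag{5}$$
with $c=1/2$ in case (a) and $c=1/4$ in case (b). Indeed, (5) passes to weak limits, since $\psi$ is continuous and non-negative and $\psi'$ is continuous and bounded. Letting $\psi'$ increase to $\mathbf 1_{(u,\infty)}$ then shows that the limit of $2V$ belongs to $\mathcal M_{2c}$.

**(a)** Integrating Lemma 1 against $\psi''(u)du$ gives $\mathbb E\psi(V)\le\mathbb E[\xi\psi'(V\vee V')]$. The function $r\mapsto\psi'(r^2)$ is non-decreasing and Lipschitz. By (4), therefore, $\psi'(V\vee V')\le\psi'(V)+C_\psi\sqrt L\|\varepsilon\|$. Conditioning on $\theta$ gives
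$$\mathbb E\psi(V)\le\frac{\mathbb E\psi'(V)+C_\psi\sqrt L\,\sigma_3^3}{2(1-L)},$$
which proves (5).

**(b)** Write $f(\theta)=\frac12\theta^\top H\theta$ and $M=I-H$, so that $\theta'=M\theta-\varepsilon$. The function $\Phi(\theta)=\sum_{k\ge0}\psi(f(M^k\theta))$ has at most quadratic growth and satisfies $\Phi(\theta)-\Phi(M\theta)=\psi(V)$. By stationarity,
$$\mathbb E\psi(V)=\mathbb E[\Phi(\theta')-\Phi(M\theta)]=\sum_{k\ge0}\mathbb E\big[\psi(f(M^{k+1}\theta)+\Delta_k)-\psi(f(M^{k+1}\theta))\big],$$
where $\Delta_k=f(M^k\varepsilon)-\langle HM^{2k+1}\theta,\varepsilon\rangle$. Diagonalizing $H$ gives
$$\sum_kf(M^k\varepsilon)\le\frac{\|\varepsilon\|^2}{2(2-L)},\qquad f(M^k\varepsilon)\le\frac L2\|\varepsilon\|^2,\qquad\sum_k\|HM^{2k+1}\theta\|^2\le2V.$$
By Assumption 3, the noise covariance is at most $2K^2I$. Since $\mathbb EV\le1$, we obtain $\sum_k\mathbb E\Delta_k^2\le8K^2+L\sigma_4^4$. This tends to zero, because $\sigma_4$ is bounded by Lemma 3.

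Apply Taylor's formula to each term of the series. The part of $\Delta_k$ that is linear in $\varepsilon$ is conditionally centered, and $0\le\psi'(f(M^{k+1}\theta))\le\psi'(V)$. Hence
$$\mathbb E\psi(V)\le\frac{\mathbb E\psi'(V)}{2(2-L)}+\frac{\|\psi''\|_\infty}2\sum_k\mathbb E\Delta_k^2,$$
which proves (5). ∎

### B.4 Proof of Theorem 1: sufficiency

Let $\alpha=1$ in case (a) and $\alpha=2$ in case (b). Given $Y$ with law in $\mathcal M_1$, we realize the law of $Y/\alpha$.

**Step 1: reduction to a lattice law.** The class $\mathcal M_1$ is stable under truncation, so it contains the law of $\widetilde Y=Y\wedge h^{-1}$ for $h>0$. Put $Y_h=h\lceil\widetilde Y/h\rceil$. If $jh\le u<(j+1)h$, then $\{Y_h>u\}=\{\widetilde Y>jh\}$, and on this event $Y_h-u\le\widetilde Y-jh+h$. Thus $Y_h/(1+h)$ has its law in $\mathcal M_1$, and it tends to $Y$ as $h\to0$. The point mass at $0$ is also a limit of point masses at positive numbers.

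Gaussian noise always has $\sigma_4^4\le3\sigma^4$, so diagonal sequences of our examples remain small-step. We may therefore assume that $Y=hN$ for some $h>0$, where $N$ takes values in $\{0,\dots,m\}$, $m\ge1$, and
$$q_j:=\mathbb P(N\ge j)>0\qquad(0\le j\le m).$$
From now on, $h$, $m$ and the $q_j$ are fixed.

**Step 2: sharing the variance.** The condition defining $\mathcal M_1$, taken at $u=(j-1)h$, reads
$$r_j:=h\sum_{i=j}^mq_i\le q_j\qquad(1\le j\le m).$$
Set $r_{m+1}=0$, and represent $N$ as $\max\{j:U<q_j\}$ with $U$ uniform on $(0,1)$. Define
$$s_j(N)=\mathbb P(r_{j+1}\le U<r_j\mid N),$$
with $s_j=0$ at values of probability zero. Then
$$\sum_{j=1}^ms_j\le1,\qquad\mathbb Es_j(N)=hq_j,\qquad s_j(N)=0\ \text{ if }N<j.\tag{6}$$
The last property uses $r_j\le q_j$.

**Step 3: the instance.** Let $n\to\infty$, and put $\eta=1/n$ and $\gamma=1$. The parameter consists of clocks $z_1,\dots,z_m\in\mathbb R$ and blocks $x_1,\dots,x_m\in\mathbb R^n$. With $a_j=\eta^{m-j+1}$ and $\nu_j=\eta a_j^2$, let
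$$f=\sum_{j=1}^m\Big(\frac{\nu_j}2z_j^2+F(a_jx_j)\Big),\qquad
F(w)=\begin{cases}\sqrt{\|w\|^2+\eta^2}-\eta+\frac\eta2\|w\|^2,&\alpha=1,\\[2pt]\frac12\|w\|^2,&\alpha=2.\end{cases}$$
This objective is strongly convex and $2\eta$-smooth, and it is quadratic when $\alpha=2$. In both cases we have $\|\nabla F(w)\|\le1+\|w\|$ and $\|w\|^\alpha\le2F(w)+1$, as well as
$$\big|F(w)-\|w\|^\alpha/\alpha\big|\ \vee\ \big|\langle w,\nabla F(w)\rangle-\|w\|^\alpha\big|\le\eta(1+\|w\|^2).\tag{7}$$

Each clock receives independent $\mathcal N(0,\eta)$ noise, so the clocks are independent Gaussian autoregressions. Choose thresholds $c_j\in[-\infty,\infty)$ such that $B_j=\mathbf 1\{z_j>c_j\}$ has stationary mean $q_j/q_{j-1}$. Let $N(z)$ be the number of initial ones in $(B_1,\dots,B_m)$. At stationarity, $N(z)$ has the law of $N$.

Block $j$ receives the noise $\sqrt{\eta(s_j(N(z))+\eta)}\,g_j$, where the $g_j$ are fresh independent standard Gaussian vectors in $\mathbb R^n$. By (6), Assumptions 2 and 3 hold with $\sigma^2=1+2m\eta$ and $K^2=\eta$.

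Run the chain at stationarity and write $N_t=N(z(t))$. Fix $j$, and set
$$a=a_j,\qquad w_t=ax_j(t),\qquad\bar s_t=h\,\mathbf 1\{N_t\ge j\}.$$
By (6), $\bar s_t=\mathbb E[s_j(N_t)\mid B_1(t),\dots,B_j(t)]$. We will prove that
$$2\|w_0\|^\alpha-\bar s_0\to0\quad\text{in probability.}\tag{8}$$
Proposition 1 gives $\mathbb EV^2=O(1)$, and hence $\mathbb E\|w_t\|^{2\alpha}=O(1)$.

**Step 4: slow clocks freeze and fast clocks average.** Consider a window of $W=\lceil\sqrt\eta/a^2\rceil$ steps, and let $\tau=Wa^2\sim\sqrt\eta$. Then $\nu_iW\le\eta\tau$ for $i\le j$, and $\nu_iW\ge\tau/\eta\to\infty$ for $i>j$.

Let $i\le j$ and $t\le W$. After standardization, clock $i$ satisfies $Z_t=\rho Z_0+\sqrt{1-\rho^2}\,g$, where $\rho\ge1-\eta\tau$ and $Z_0,g$ are independent standard Gaussians. The standardized threshold $c$ does not depend on $n$. If $c=-\infty$, then $B_i$ is constant. Otherwise, $B_i(t)\ne B_i(0)$ forces $Z_0$ to lie between $c$ and $(c-\sqrt{1-\rho^2}\,g)/\rho$. Since $Z_0$ has a bounded density,
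$$\max_{i\le j,\ t\le W}\mathbb P\big(B_i(t)\ne B_i(0)\big)=O(\sqrt{\eta\tau})=o(\tau).\tag{9}$$

Let $\widetilde N_t$ be computed like $N_t$, but with $B_1,\dots,B_j$ frozen at time $0$. Conditionally on these frozen values, $s_j(\widetilde N_t)$ has mean $\bar s_0$. If $j=m$, it equals $\bar s_0$. If $j<m$, it is a $[0,1]$-valued function of the remaining clocks. Expanding this function in products of Hermite polynomials shows that its covariance at lag $k$ is at most $(1-\nu_{j+1})^k$. Its average over the window therefore has conditional variance at most $2/(\nu_{j+1}W)\to0$. Together with (9), this gives
$$\frac1W\sum_{t<W}s_j(N_t)-\bar s_0\to0\quad\text{in }L_1.\tag{10}$$

**Step 5: the radius of a block.** Let $\varepsilon_t$ be the noise of block $j$. Then $w_{t+1}=w_t-a^2\nabla F(w_t)-a\varepsilon_t$. It follows that $\mathbb E\|w_t-w_0\|^2=O(\tau)$ for $t\le W$, and that
$$\|w_W\|^2-\|w_0\|^2=-2a^2\sum_{t<W}\langle w_t,\nabla F(w_t)\rangle-2a\sum_{t<W}\langle w_t,\varepsilon_t\rangle+a^2\sum_{t<W}\|\varepsilon_t+a\nabla F(w_t)\|^2.$$
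We estimate the three terms in $L_1$.

- The first is $-2\tau\|w_0\|^\alpha+o(\tau)$, by (7) and the bound on $w_t-w_0$.
- The second is a martingale with variance $O(\eta\tau)$, so it is $o(\tau)$.
- The third is $\tau\bar s_0+o(\tau)$ by (10), because $\|\varepsilon_t\|^2$ equals $s_j(N_t)+\eta$ times a $\chi_n^2/n$ variable and $a\nabla F(w_t)\to0$ in $L_2$.

Define the stationary sequence $X_t=\|w_t\|^2-(\bar s_t/2)^{2/\alpha}$. By (9), $\mathbb P(\bar s_W\ne\bar s_0)=o(\tau)$. Hence
$$X_W=X_0-\tau\big(2\|w_0\|^\alpha-\bar s_0\big)+o(\tau)\quad\text{in }L_1.$$
Let $\varphi(x)=x^2/(1+x^2)$. This function and its first two derivatives are bounded, and $\mathbb E\|w_0\|^{2\alpha}=O(1)$. Taylor's formula gives
$$0=\mathbb E\varphi(X_0)-\mathbb E\varphi(X_W)=\tau\,\mathbb E\big[\varphi'(X_0)\big(2\|w_0\|^\alpha-\bar s_0\big)\big]+o(\tau).$$
The two factors in the last expectation have the same sign. Their product is a continuous function of $(\|w_0\|,\bar s_0)$ that vanishes only when $2\|w_0\|^\alpha=\bar s_0$. Since this pair is tight, (8) follows.

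**Step 6: conclusion.** By (7) and (8), for every $j$,
$$2F(a_jx_j(0))-\frac h\alpha\mathbf 1\{N_0\ge j\}\to0\quad\text{in probability.}$$
The clocks contribute $O(\eta)$ to $\mathbb EV$. Summing over $j$ gives $2V-hN_0/\alpha\to0$ in probability. Since $\sigma\to1$, $L\to0$ and $K\to0$, the proof is complete. ∎

### B.5 Proof of Corollary 1

Let $Y$ have its law in $\mathcal M_1$, and put $g(u)=\mathbb E(Y-u)_+$. Then $g(0)\le1$ and $g'\le-g$ almost everywhere, so $g(u)\le e^{-u}$. For $y\ge1$ we get
$$\mathbb P(Y\ge y)\le g(y-1)\le e^{1-y}.$$
Tightness, Theorem 1 and the portmanteau theorem give the upper bound.

For sharpness, let $E$ be standard exponential, and put $Y=E$ on $\{E<y-1\}$ and $Y=y$ otherwise. Its mean residual life is $1$ at levels $u<y-1$, and $y-u\le1$ at levels $u\in[y-1,y)$. It is thus a limit law, and it has mass $e^{1-y}$ at $y$. This mass exceeds $\delta$ whenever $1\le y<\log(e/\delta)$. The quadratic case follows by halving these variables. ∎

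### B.6 Proof of Proposition 2

Let $\lambda=1/(32\gamma K^2)$. For $a\in[0,1]$ and $w\in\mathbb R^d$, Lemma 3 gives, conditionally on $\theta$,
$$\lambda^{-1}\log\mathbb E\exp\big(\lambda a(\xi-\langle\varepsilon,w\rangle)\big)\le\frac{a^2\|w\|^2}{16\gamma}+10a\gamma\sigma^2.\tag{11}$$

**The distance.** Let $D(\theta)=\frac\mu2\|\theta-\theta^\star\|^2$. By (3),
$$D(\theta')\le(1-\gamma\mu)D(\theta)+\gamma\mu\big(\xi-\langle\varepsilon,\theta-\theta^\star\rangle\big).$$
Using (11) with $a=\gamma\mu$, we get
$$\lambda^{-1}\log\mathbb E[e^{\lambda D(\theta')}\mid\theta]\le(1-\gamma\mu/2)D(\theta)+10\gamma^2\mu\sigma^2.$$
Jensen's inequality and induction yield
$$\lambda^{-1}\log\mathbb Ee^{\lambda D(\theta_t)}\le e^{-\gamma\mu t/2}D(\theta_0)+20\gamma\sigma^2.\tag{12}$$

**From the distance to the risk.** For $b>0$, define the Moreau envelope
$$U_b(\theta)=\min_z\Big\{f(z)+\frac b{2\gamma}\|\theta-z\|^2\Big\}.$$
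The Lipschitz property of $\sqrt f$ and the Cauchy–Schwarz inequality give $f\le(1+\gamma L/b)U_b$. The choice $z=\theta^\star$ gives $U_b\le D$ when $b\le\gamma\mu$.

Fix $a\in(0,1)$ and $z$, and test the minimum at the point $(1-a)z+a\theta'$. By convexity and (3),
$$\begin{aligned}
U_{a/(1-a)^2}(\theta')&\le(1-a)f(z)+a\Big(f(\theta')+\frac{\|\theta'-z\|^2}{2\gamma}\Big)\\
&\le f(z)+\frac a{2\gamma}\|\theta-z\|^2+a\big(\xi-\langle\varepsilon,\theta-z\rangle\big).
\end{aligned}$$
Apply (11) and then minimize over $z$:
$$\lambda^{-1}\log\mathbb E\big[\exp\big(\lambda U_{a/(1-a)^2}(\theta')\big)\mid\theta\big]\le U_{a+a^2}(\theta)+10a\gamma\sigma^2.\tag{13}$$
Put $b_k=k/(k-1)^2$. For $a=1/k$, the two indices in (13) are $b_k$ and $b_{k+1}$.

Let $k_0=\lceil1/(\gamma L)\rceil\ge2$ and $n=\lceil2/(\gamma\mu)\rceil\le T$. Then
$$b_{k_0}\ge\gamma L,\qquad b_{k_0+n}\le\frac2n\le\gamma\mu,\qquad\sum_{k=k_0}^{k_0+n-1}\frac1k\le\frac12+\log(3\kappa).$$
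In particular $f/2\le U_{b_{k_0}}$ and $U_{b_{k_0+n}}\le D$. Use (13) for $n$ steps backwards from time $T$, and then (12) at time $T-n$:
$$\lambda^{-1}\log\mathbb Ee^{\lambda f(\theta_T)/2}\le e^{-\gamma\mu(T-n)/2}D(\theta_0)+\gamma\sigma^2(36+10\log\kappa).$$
Since $e^{\gamma\mu n/2}\le e^{5/4}<4$, Markov's inequality proves the bound for $f(\theta_T)$.

For $V$, apply this bound conditionally on $\theta_0\sim\pi_\gamma$ and let $T\to\infty$. The first term tends to zero almost surely. ∎

### B.7 Proof of Theorem 2

We work with normalized instances, so that $K\le1$ and $L\le1/2$. The constants $c,c_1,c_2,C$ below are positive and universal.

**Upper bound.** Lemma 3 and Proposition 1 give $\|V\|_{L_p}\le160p$. Markov's inequality with $p=\lceil\log(1/\delta)\rceil$ gives $Q(\delta)\le160e\log(e/\delta)$. Use this when $\delta^{-1}\le\kappa$, and Proposition 2 otherwise.

**Two Gaussian examples.** Let $n=\lceil K^{-2}\rceil$ and $f(\theta)=\frac\mu2\|\theta\|^2$. With noise $\mathcal N(0,vI_d)$, the invariant distribution is Gaussian and $V$ has the law of $v\chi_d^2/(4-2\mu)$. The choices $(d,v)=(n,1/n)$ and $(d,v)=(1,K^2)$ give
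$$Q(\delta)\ge c\qquad\text{and}\qquad Q(\delta)\ge cK^2\log(1/\delta).\tag{14}$$

**A third example.** Let $m\ge1$ be an integer with $4^m\le\kappa$, and put $T_j=4^j/L\ge8$ for $1\le j\le m$. For $z\in\mathbb R$ and $x_1,\dots,x_m\in\mathbb R^n$, set
$$f=\frac{z^2}{2T_m}+\sum_{j=1}^m\frac{\|x_j\|^2}{2T_j}.$$
The clock $z$ receives $\mathcal N(0,K^2/4)$ noise. Then $Z=2z/K$ is an autoregression with coefficient $\rho=1-1/T_m$ and unit innovations.

The intervals $I_j=[\sqrt{T_j}/2,\sqrt{T_j})$ are disjoint. Block $j$ receives independent Gaussian noise with covariance
$$\frac1n\Big(\frac12\mathbf 1\{Z\in I_j\}+\frac1{4m}\Big)$$
times the identity. The total variance is at most $1$ and the covariance is at most $K^2I$, so Assumptions 1–3 hold.

Consider the stationary chain indexed by $\mathbb Z$, and the event $A=\{|Z_0|\le L^{-1/2}\}$. Since $Z_0$ is a centered Gaussian with variance at most $T_m$, we have $\mathbb P(A)\ge c2^{-m}$.

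The clock is reversible. Given $Z_0$, the variable $Z_{-k}$ is therefore Gaussian with mean $\rho^kZ_0$ and variance $\sum_{i<k}\rho^{2i}$. Note that $(1-1/T)^{2T}\ge1/9$ for $T\ge8$. For $T_j/2\le k\le T_j$, the variance thus lies in $[T_j/18,T_j]$, and on $A$ the mean is at most $\sqrt{T_j}$ in absolute value. Hence $\mathbb P(Z_{-k}\in I_j\mid A)\ge c$. It follows that the variables
$$S_j=\frac1{T_j}\#\big\{k\in[T_j/2,T_j]\cap\mathbb Z:\ Z_{-k}\in I_j\big\}\in[0,1]$$
have conditional means $\mathbb E[S_j\mid A]$ bounded below by a positive universal constant.

Writing $\varepsilon_j$ for the noise of block $j$, we have
$$x_j(0)=-\sum_{k\ge1}(1-1/T_j)^{k-1}\varepsilon_j(-k).$$
Given the whole clock trajectory, this is a centered isotropic Gaussian vector with variance at least $T_jS_j/(18n)$ per coordinate. Consequently,
$$V\ge\frac S{36},\qquad S:=\sum_{j=1}^mS_j(\chi_j\wedge1),$$
where each $\chi_j$ has the law of $\chi_n^2/n$ and is independent of the clock.

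Since $\mathbb E(\chi_j\wedge1)\ge\mathbb E[\chi_j-\chi_j^2/4]\ge1/4$, we have $\mathbb E[S\mid A]\ge c_1m$. Also $S\le m$, so $\mathbb P(S>c_1m/2\mid A)\ge c_1/2$. We conclude that
$$\mathbb P(V>c_2m)\ge c_22^{-m}.$$

Thus $Q(\delta)\ge c_2m$ whenever $4^m\le\kappa$ and $\delta<c_22^{-m}$. Taking the largest such $m$ gives
$$Q(\delta)\ge c\log(\kappa\wedge\delta^{-1})-C,$$
and this inequality is trivial, for $C$ large enough, when no such $m$ exists. Combining it with (14) proves the lower bound. ∎
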